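# Distribution-Free Matrix Imputation Under Missing Patterns with a Short Description

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Zhang (2023) predict a prespecified entry of an exchangeable matrix under arbitrary missingness, and set aside imputation of the missing entries as impossible. We ask whether the shape of the missing pattern can make imputation possible, with no assumption on how the pattern depends on the data. It can. If the pattern has a short description up to relabeling, selection bias in one row forces a similar anomaly in other rows, where it can be seen. An average bias $b$ leaves a trace of asymptotic size at least $b+(1-b)\log(1-b)$, and this curve is sharp for $b\le 1-1/e$. We obtain an imputation method that is valid for every exchangeable law and every missing mechanism. For patterns whose rows overlap little, it loses asymptotically nothing when the missingness is in fact ignorable. Among regular pseudorandom patterns with $d$ missing entries per row, imputation at every level is possible exactly when $\log n\ll d\ll n$.

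## 1 Introduction

### 1.1 Problem set up

Let $A$ be a real $n\times n$ matrix and $M\in\{0,1\}^{n\times n}$ a mask, with $M_{ij}=1$ when $A_{ij}$ is missing. We see $M$ and the remaining entries. Write $N_i=\{j:M_{ij}=1\}$.

**Assumption 1 (Matrix exchangeability).** $A$ is the upper-left corner of an infinite array whose law is invariant under simultaneous permutations of rows and columns.

The law may depend on $n$. The matrix may be symmetric but need not be. A *mechanism* is any conditional law of $M$ given $A$.

**Definition 1.1 (Distribution-free imputation).** A method returns a set $\widehat C_{ij}$ for each missing entry. Its error $\mathrm{Err}$ is the average, over rows with $N_i\neq\emptyset$, of
$$|N_i|^{-1}\,\#\{j\in N_i:A_{ij}\notin\widehat C_{ij}\},$$
and is zero if nothing is missing. The method is *valid* at level $\alpha$ if $\sup\mathbb E\,\mathrm{Err}\le\alpha$, where the supremum is over all laws satisfying Assumption 1 and all mechanisms. It is *asymptotically valid* if this supremum is at most $\alpha+o(1)$.

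### 1.2 Missing data in the classical setting

With independent records, the observed data cannot confirm that missing values resemble observed ones. One can overwrite the missing values and obtain another model of independent records with the same observed law (Manski, 2003; Molenberghs et al., 2008). Tests such as those of Berrett and Samworth (2023) can therefore refute that data are missing completely at random, but cannot establish it.

### 1.3 The matrix setting

For a matrix, this argument has an extra requirement: the overwritten matrix must extend to an infinite exchangeable array. Whether it does depends on the mask.

Consider a round-robin tournament in which the players seeded $x$ and $y$ meet in round $x+y \bmod n$. The records of $d$ rounds are lost, so
$$M_{ij}=\mathbf 1\{\pi(i)+\pi(j)\in T\},\qquad T\subset\mathbb Z_n,\quad |T|=d. \tag{1}$$
Someone who knows every outcome may have chosen both the seeding $\pi$ and the lost rounds $T$. Such a person can bias the missing entries substantially. We will show that, for suitable $d$ and $T$, they cannot do so unnoticed.

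### 1.4 Related work

Theorem 2.1 of Shao and Zhang (2023) concerns a single target entry, which may be selected after looking at $A$. Definition 1.1 averages over the missing entries. The two formulations agree when only one entry is missing, and our method then returns the trivial set.

Existing coverage guarantees for missing entries restrict the mechanism. Gui et al. (2023) and Liang et al. (2024) use a sampling model with known or estimable probabilities. Lunde et al. (2026), the closest work on exchangeable arrays, obtain finite-sample coverage for sampled entries, and asymptotic coverage for missing entries under a graphon model for the mask. In point estimation, informative or deterministic patterns have been handled by assuming low rank (Heiman et al., 2014; Bhojanapalli and Jain, 2014; Agarwal et al., 2023). We know of no earlier nontrivial imputation guarantee that is uniform over both exchangeable laws and mechanisms.

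Several of our tools are borrowed. Repeated draws distinguish infinite from finite exchangeability in Diaconis and Freedman (1980). Describing a labeling by a small sample follows Littlestone and Warmuth (1986) and Arora et al. (1999). Filling in one guess and paying a stability term follows Shao and Zhang's use of Ndiaye (2022). Our lower bounds use cuckoo hashing (Pagh and Rodler, 2004) and the usual second-moment method for planted subgraphs.

### 1.5 Our contributions

First, we bound the unobservable selection bias by a statistic of the other rows, and show that the bounding curve is sharp (Theorems 3.1 and 3.3).

Second, we give a method that is valid in finite samples under every mechanism. For a large class of patterns, its calibration level tends to the nominal level whenever the mask is independent of the data (Theorem 3.2).

Third, we determine which regular pseudorandom patterns permit imputation (Theorem 3.4). Too few missing entries are an obstruction, as are too many.

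Proofs of the theorems are in the Supplemental Material.

## 2 Understanding the problem

### 2.1 Why random patterns do not help

The classical argument takes the following form.

**Proposition 2.1.** *Suppose $M$ is independent of $A$ and itself satisfies Assumption 1. For every valid method and every $y\in\mathbb R$, the expected proportion of sets $\widehat C_{ij}$ that omit $y$, averaged as in Definition 1.1, is at most $\alpha$.*

*Proof.* Replace every missing entry by $y$. The new matrix satisfies Assumption 1, the observed data are unchanged, and the new error is the stated proportion. ∎

So with entries missing independently at random, no valid method improves on returning $\emptyset$ with probability $\alpha$ and $\mathbb R$ otherwise. If validity were required for all *finitely* exchangeable matrices, the same proof would apply to a random relabeling of any mask. Our results therefore depend on the infinite array in Assumption 1.

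### 2.2 Shapes, bias and audit

Two masks have the same *shape* if they differ by a row permutation and a column permutation. A *catalogue* $\mathcal H$ is a set of shapes fixed in advance. We will need $\log|\mathcal H|=o(n)$, which is what we mean by a short description. For example, the masks (1) have at most $\binom nd$ shapes, and this is $e^{o(n)}$ when $d=o(n)$. A catalogue imposes no assumption on the mechanism, since the shape is observed and a method can return $\mathbb R$ for unlisted shapes.

To accommodate fitted models, give each column a feature $v_j$ from a fixed set $\mathcal V$ of size $Q$. Fix a class $\mathcal C$ of Borel subsets of $\mathbb R\times\mathcal V$, with VC dimension $V$, that contains the whole space. As usual, we assume that suprema over $\mathcal C$ can be restricted to a countable subclass.

The simplest choice is $Q=1$ with $\mathcal C$ the closed intervals. Another takes $v_j$ to be a rounded row of an estimated rank-$r$ factor and uses the sets $\{(a,v):|a-\langle u,v\rangle|\le t\}$, for which $V=O(r)$.

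Let $P_{i,T}$ be the empirical distribution of $(A_{ij},v_j)$ over $j\in T$. Define
$$\delta(i,k)=\sup_{C\in\mathcal C}\big|P_{i,N_k}(C)-P_{i,[n]}(C)\big|.$$
This measures how atypical row $i$ is on the columns missing from row $k$.

**Definition 2.1.** The *bias*, *audit* and *overlap* are
$$B=\frac1n\sum_k\delta(k,k),\qquad D=\frac1n\sum_k\max_{i\ne k}\delta(i,k),\qquad \theta=\max_{i\ne k}\frac{|N_i\cap N_k|}{|N_k|}+\max_i\frac{|N_i|}{n}.$$

The bias is unobservable. The audit is nearly observable: for given features, changing the missing entries changes $D$ by at most $\theta$.

To see why they might be related, suppose a random row is atypical on a given set of columns with probability $\lambda/n$. The mechanism needs one such row in order to hide it, and finds one with probability about $1-e^{-\lambda}$. With probability about $1-(1+\lambda)e^{-\lambda}$ there is a second, which stays visible. Eliminating $\lambda$ gives the curve
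$$g(b)=b+(1-b)\log(1-b)=\sum_{k\ge2}\frac{b^k}{k(k-1)}.$$
Let $G$ be the inverse of $g$ on $[0,1]$, extended by $G(t)=1$ for $t>1$. Then $G$ is concave and nondecreasing, and $G(t)\le\sqrt{2t}$.

This calculation is only motivation. The mechanism also chooses the columns after seeing the data, and one row may be atypical on many sets at once.

## 3 Our method and theoretical justifications

### 3.1 Hidden bias leaves a trace

**Theorem 3.1.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Suppose every row of every shape in $\mathcal H$ has at least $d$ missing entries, where*
$$d\ge 2400\,\varepsilon^{-8}(V+3)\log(n+1)\log(nQ). \tag{2}$$
*Put $\eta=2|\mathcal H|e^{-\varepsilon^6n/100}$. Under Assumption 1, with probability at least $1-\eta$,*
$$B\le G(D+2\varepsilon)+3\varepsilon$$
*simultaneously for all masks with shape in $\mathcal H$ and all features $v\in\mathcal V^n$.*

Because the bound is simultaneous, both the mask and the features may depend on the data in any way.

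### 3.2 An imputation algorithm

> **Algorithm 1: Audited imputation**
>
> **Input:** the observed data; $\alpha$; a catalogue $\mathcal H$ and tolerance $\varepsilon$ satisfying (2).
>
> 1. If the shape of $M$ is not in $\mathcal H$, return $\mathbb R$ for every missing entry.
> 2. Compute features by any procedure. Fill in the missing entries with any guess, and let $\widetilde D$ be the audit of the filled matrix.
> 3. Set $\widehat\alpha=\alpha-\eta-\theta-3\varepsilon-G(\widetilde D+\theta+2\varepsilon)$. If $\widehat\alpha<0$, return $\mathbb R$ for every missing entry.
> 4. For each row, choose $C_i\in\mathcal C$ containing at least a proportion $1-\widehat\alpha$ of its observed pairs $(A_{ij},v_j)$.
>
> **Output:** $\widehat C_{ij}=\{a:(a,v_j)\in C_i\}$.

With intervals and no features, Steps 2–4 take $O(n^3)$ time, and Step 4 can select the shortest eligible interval.

**Theorem 3.2.**

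*(a) Algorithm 1 is valid at level $\alpha$.*

*(b) Suppose $(A,v)$ is exchangeable under node relabeling and independent of $M$, whose shape is in $\mathcal H$. With probability at least $1-2/n$,*
$$\widehat\alpha\ge\alpha-\eta-\theta-3\varepsilon-\sqrt{2\tau+4\theta+4\varepsilon},\qquad \tau=\sqrt{\frac{(V+3)\log(n+1)}{2d}}.$$
*In particular, if $\log|\mathcal H|=o(n)$, $\theta\to0$ and $d\gg (V+1)\log n\log(nQ)$, then a slowly vanishing $\varepsilon$ gives $\widehat\alpha\to\alpha$ in probability, uniformly over the law of $(A,v)$.*

In case (b), the algorithm asymptotically calibrates at the level one would use if the missingness were known to be ignorable.

**Remark 3.1.** The condition $\log|\mathcal H|=o(n)$ cannot be weakened to $\log|\mathcal H|\le3n\log n$, for any method. Fix an $n^3\times n^3$ binary matrix $H$ and put $M_{ij}=H_{\xi_i\xi_j}$, with independent uniform $\xi_i$. There are at most $n^{3n}$ shapes, and Proposition 2.1 applies. Yet if $H$ is a typical draw with independent Bernoulli$(n^{-1/2})$ entries, then with high probability $\theta=o(1)$ and each row has about $\sqrt n$ missing entries.

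### 3.3 Fundamental limits

The correction $G$ is sharp for every regular shape with small overlap and $d\gg\log n$.

**Theorem 3.3.** *Let $H_n$ have all row and column sums equal to $d$, with $d\gg\log n$ and $\theta\to0$. Use intervals and no features. For each $0<b\le1-1/e$, there are binary matrices satisfying Assumption 1, not necessarily symmetric, and masks of shape $H_n$ such that*
$$B\to b,\qquad D\to g(b)$$
*in probability. The proportion of ones tends to $b$ among the missing entries, and to $0$ among the observed entries of every row.*

We next ask what any method can achieve. The *reference model* for a graph $H$ has a symmetric $A$ with zero diagonal and independent Bernoulli$(\beta)$ entries above it. The mask is an independent, uniformly random relabeling of $H$. When $\beta<\alpha$, an oracle can return $\{0\}$.

**Definition 3.1.** A sequence of graphs $(H_n)$ is *imputable* if, for all $0<\beta<\alpha<1$, some asymptotically valid level-$\alpha$ method returns $\{0\}$ on a proportion $1-o_P(1)$ of the missing entries in the reference model.

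**Theorem 3.4.** *Let $H_n$ be a $d$-regular graph on $n$ vertices, with $d=d_n\ge1$. Suppose any two vertices have at most $s$ common neighbors, where*
$$s=O(d^{1-2\gamma}+d^2/n) \tag{3}$$
*for a constant $\gamma\in(0,1/2]$. Then $(H_n)$ is imputable if and only if*
$$d/\log n\to\infty\qquad\text{and}\qquad d/n\to0.$$
*Necessity holds without (3), even if validity is required only for symmetric binary matrices and masks isomorphic to $H_n$.*

The average number of common neighbors is at most $d^2/n$, and (3) says that no pair has too many more. It holds, for example, for graphs without four-cycles and for Paley graphs.

## 4 Discussion

Under Assumption 1, two ignorable mechanisms with the same missing rate can support very different conclusions. Independent missing entries permit no useful distribution-free imputation. A listed pattern with small overlap lets the data certify that the missing entries resemble the observed ones.

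The results have limitations. The constants in (2) are too large for matrices of practical size. Theorem 3.2(b) does not cover features fitted using the mask, although validity does. Near $d=\log n$, the method behind Theorem 3.4 uses exhaustive search and is analyzed for efficiency only in the reference model. We have not determined the sharp curve for symmetric matrices, or the largest admissible value of $\log|\mathcal H|$ between $o(n)$ and $3n\log n$.

## Supplemental Material

We use the standard inequalities of Chernoff, Hoeffding (also for sampling without replacement) and McDiarmid. We also use Sauer's bound: $\mathcal C$ has at most $(n+1)^V$ traces on $n$ points.

### S1 Two lemmas

A *finite-population law* has the form $A_{ij}=a(\xi_i,\xi_j)$, where $a$ is deterministic and the $\xi_i$ are independent and uniform on a finite set.

**Lemma S1.** *If an event about $A$ has probability at most $q$ under every finite-population law, then it has probability at most $q$ under Assumption 1.*

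*Proof.* Draw $n$ indices independently and uniformly from $[N]$, and take the corresponding submatrix of the infinite array. Given the array, this has a finite-population law. Given that the indices are distinct, it has the law of $A$. A repetition has probability at most $n^2/N$. Let $N\to\infty$. ∎

The second lemma compares an optimal assignment with the second-best candidates.

**Lemma S2.** *Let $0<\varepsilon\le1/2$ and $4/\varepsilon\le m\le n$. Let $\xi_1,\dots,\xi_m$ be i.i.d. from a law $\mu$ on a finite set, and let $f_1,\dots,f_n$ be fixed functions into $[0,1]$. Define*
$$U=\frac1n\max_{\sigma:[m]\hookrightarrow[n]}\sum_i f_{\sigma(i)}(\xi_i),\qquad R=\frac1n\sum_x\big(\text{second largest of }f_x(\xi_1),\dots,f_x(\xi_m)\big),$$
*counting ties with multiplicity. With probability at least $1-2e^{-\varepsilon^6n/50}$, we have $U\le G(R+\varepsilon)+\varepsilon$.*

*Proof.* One point can affect every term of $R$. We first replace $R$ by a smaller quantity that concentrates.

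Choose $\sigma$ uniformly among the maximizers and put $p_x(z)=\mathbb P(\sigma(1)=x\mid\xi_1=z)$, so that $\sum_xp_x(z)=1$. Let $L=\lceil4/\varepsilon^2\rceil\le5/\varepsilon^2$. Independently give each point a list $\Lambda_i\subset[n]$ with
$$|\Lambda_i|\le L,\qquad \mathbb P(x\in\Lambda_i\mid\xi_i=z)=\min\{1,Lp_x(z)\}.$$
To construct it, lay half-open intervals of these lengths end to end in $[0,L)$ and select those hit by a uniform translate of $\mathbb Z$. Define $R'$ like $R$, using the values $f_x(\xi_i)\mathbf 1\{x\in\Lambda_i\}$. Then $R'\le R$.

Fix $x$ and $t\in(0,1)$. The count
$$Z=\#\{i:x\in\Lambda_i,\ f_x(\xi_i)>t\}$$
is Binomial$(m,q)$ for some $q$. Let $u$ be the probability that $\sigma$ assigns to $x$ a point $z$ with $f_x(z)>t$. If that point has $Lp_x(z)\ge1$, then $Z\ge1$. By symmetry, the other case has probability
$$m\sum_{z:\,f_x(z)>t,\ Lp_x(z)<1}\mu(z)p_x(z)\le mq/L.$$
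Also $u\le1\le\mathbb P(Z\ge1)+e^{-mq}$. Since $(mq/L)e^{-mq}\le1/L$, these bounds give
$$u\le\mathbb P(Z\ge1)+L^{-1/2}. \tag{4}$$

Put $w=(1-q)^m$. We have $mqw\le-w\log w$ and
$$mq^2(1-q)^{m-1}=\frac2{m+1}\binom{m+1}2q^2(1-q)^{m-1}\le\frac2m.$$
Therefore
$$\mathbb P(Z\ge2)=1-w-mqw-mq^2(1-q)^{m-1}\ge g(1-w)-2/m.$$
With (4), this yields $u\le G(\mathbb P(Z\ge2)+\varepsilon/2)+\varepsilon/2$. Integrate over $t$, average over $x$, and use concavity:
$$\mathbb EU\le G(\mathbb ER'+\varepsilon/2)+\varepsilon/2.$$

Changing one pair $(\xi_i,\Lambda_i)$ changes $U$ by at most $1/n$. It lowers $R'$ by at most $L/n$, since only terms on the old list can decrease, and likewise raises it by at most $L/n$. By McDiarmid's inequality, each of
$$U\le\mathbb EU+\varepsilon^3/10,\qquad R'\ge\mathbb ER'-L\varepsilon^3/10$$
fails with probability at most $e^{-\varepsilon^6n/50}$. Both deviations are at most $\varepsilon/2$. ∎

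### S2 Proof of Theorem 3.1

By Lemma S1, assume $A_{ij}=a(\xi_i,\xi_j)$. Fix a representative $H$ of one shape and put $p=\varepsilon^6/(600\log(nQ))$.

**Step 1: a few columns determine all discrepancies.** For any realized $A,M,v$, we claim that some $S\subset[n]$ with $|S|\le2pn$ meets every $T\in\{N_1,\dots,N_n,[n]\}$ and satisfies
$$\sup_C|P_{i,T\cap S}(C)-P_{i,T}(C)|\le\varepsilon/2\quad\text{for all such }T\text{ and all }i. \tag{5}$$

Include each column in $S$ independently with probability $p$. Each $T$ has $|T\cap S|\ge pd/2$ except with probability $e^{-pd/8}$. Given its size, $T\cap S$ is a uniform subset of $T$. By Hoeffding's inequality and Sauer's bound, (5) fails with probability at most
$$(n+1)e^{-pd/8}+2(n+1)^{V+2}e^{-pd\varepsilon^2/4}\le\frac3{n+1}<\frac12.$$
Here we used (2), which also forces $n\ge d\ge8/\varepsilon$. Since $\mathbb P(|S|>2pn)\le1/2$, the claim follows.

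**Step 2: a union bound over descriptions.** A *record* consists of a set $S$ with $|S|\le2pn$ and, for each $j\in S$, a position $y(j)\in[n]$ and a feature $v_j$. The number of records is at most
$$(n^2Q+1)^{2pn}\le e^{\varepsilon^6n/100}.$$

Fix a record and condition on $(\xi_j)_{j\in S}$. Put $S_x=\{j\in S:H_{x,y(j)}=1\}$ and
$$f_x(z)=\sup_C\Big|\frac1{|S_x|}\sum_{j\in S_x}\mathbf 1_C(a(z,\xi_j),v_j)-\frac1{|S|}\sum_{j\in S}\mathbf 1_C(a(z,\xi_j),v_j)\Big|,$$
with $f_x=0$ if $S_x$ is empty. These functions are now fixed. The points $\xi_i$ with $i\notin S$ are i.i.d. and number at least $n/2$. Lemma S2 and a union bound show that, with probability at least $1-2e^{-\varepsilon^6n/100}$, every record satisfies $U\le G(R+\varepsilon)+\varepsilon$.

**Step 3: the actual mask.** On this event, take any features and any mask $M_{ij}=H_{x(i),y(j)}$, where $x(\cdot)$ and $y(\cdot)$ are permutations. Use the record given by Step 1. By (5),
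$$|f_{x(k)}(\xi_i)-\delta(i,k)|\le\varepsilon\quad\text{for all }i,k.$$
The assignment $i\mapsto x(i)$ gives $U\ge B-\varepsilon-2p\ge B-2\varepsilon$. For each $k$, one of the two largest values of $f_{x(k)}(\xi_i)$ has $i\ne k$, so $R\le D+\varepsilon$. Hence $B\le G(D+2\varepsilon)+3\varepsilon$. A union bound over $\mathcal H$ completes the proof. ∎

### S3 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** (a) If the algorithm reaches Step 4, the complement of $C_i$ satisfies
$$P_{i,N_i}(C_i^c)\le P_{i,[n]}(C_i^c)+\delta(i,i)\le\widehat\alpha+\theta+\delta(i,i).$$
Thus $\mathrm{Err}\le\widehat\alpha+\theta+B$. Since $D\le\widetilde D+\theta$, this is at most $\alpha-\eta$ on the event of Theorem 3.1. The algorithm makes no error if it stops earlier, which it always does when $\eta>\alpha$. Hence $\mathbb E\,\mathrm{Err}\le\alpha$.

(b) Condition on $M$. The law of $(A,v)$ is unchanged if we relabel it by an independent uniform permutation $\pi$. The audit after relabeling is at most
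$$\max_{i,k}\sup_C|P_{i,\pi(N_k)}(C)-P_{i,[n]}(C)|,$$
computed from the original data. Each $\pi(N_k)$ is a uniform subset of size at least $d$, so
$$\mathbb P(D>\tau)\le2n^2(n+1)^Ve^{-2d\tau^2}\le2/n.$$
Now use $\widetilde D\le D+\theta$ and $G(t)\le\sqrt{2t}$. ∎

**Proof of Theorem 3.3.** Write $H_x$ for the support of row $x$ of $H_n$. Put $\lambda=-\log(1-b)\le1$, and choose $L\to\infty$ with $L^2\theta\to0$.

Give each node two independent attributes. Its label $X_i$ is uniform on $[n]$ with probability $\lambda$, and is void otherwise. Its list $Y_i$ contains each element of $[n]$ independently with probability $L/n$. Set $A_{ij}=1$ exactly when $X_i$ is not void and $Y_j$ meets $H_{X_i}$. The attributes are i.i.d. across nodes, so Assumption 1 holds.

The mechanism gives row $x$ of $H_n$ to a node labeled $x$ whenever one exists. It assigns columns by a maximal matching between nodes $j$ and positions $y\in Y_j$. Both assignments are completed arbitrarily.

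Unmatched nodes have no unmatched position on their lists. For fixed $t>0$, the probability of at least $tn$ unmatched columns is therefore at most $4^ne^{-Lt^2n}\to0$. Let $u_x$ be the proportion of unmatched positions in $H_x$. Since column sums are equal, the average of $u_x$ is $o_P(1)$.

For $x\ne x'$, the number of lists meeting both $H_x$ and $H_{x'}$ is binomial with mean at most
$$L|H_x\cap H_{x'}|+L^2d^2/n\le L^2\theta d=o(d).$$
As $d\gg\log n$, Chernoff's inequality makes all these counts $o_P(d)$ uniformly. Similarly, every row of $A$ has $o_P(n)$ ones, uniformly, since $Ld=o(n)$.

Consequently, the proportion of ones of row $i$ on the columns placed in $H_x$ is
$$\mathbf 1\{X_i=x\}+O(u_x)+o_P(1),$$
uniformly in $i$ and $x$. The same holds for the corresponding discrepancy. Up to $o_P(1)$, both $B$ and the proportion of missing ones equal the proportion of labels that occur at least once, and $D$ equals the proportion that occur at least twice. By the Poisson limit and McDiarmid's inequality, these tend to $1-e^{-\lambda}=b$ and $1-(1+\lambda)e^{-\lambda}=g(b)$. ∎

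### S4 Proof of Theorem 3.4: necessity

If either condition fails, we may pass to a subsequence on which $d\ge cn$ or $d\le C\log n$.

**The case $d\ge cn$.** Make each node active independently with probability $1/8$, and give each active node two independent uniform vertices of $H=H_n$. For $i\neq j$, put $A^1_{ij}=1$ if both nodes are active and all four pairs between their vertices are edges of $H$. All other entries of $A^1$ are zero.

By Hall's theorem, the active nodes can be placed at distinct vertices, each at one of its own two, unless some $v$ vertices contain the choices of $v+1$ active nodes. That has probability at most
$$\sum_{v\ge1}\binom nv\binom n{v+1}\Big(\frac{v^2}{8n^2}\Big)^{v+1}\le\frac1n\sum_{v\ge1}v\Big(\frac{e^2}8\Big)^{v}=O(1/n).$$
Choose uniformly a bijection from nodes to vertices that extends such a placement, or a uniform bijection if there is none. By symmetry, the resulting mask is a uniform relabeling of $H$. With probability $1-o(1)$ it hides every nonzero entry of $A^1$.

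Let $A$ be the entrywise maximum of $A^1$ and an independent reference matrix. Then $A$ satisfies Assumption 1, and its observed data are within $o(1)$ of the reference model in total variation.

Two applications of Cauchy–Schwarz show that the four pairs are all edges with probability at least $(d/n)^4$. So $A^1$ has at least $n(n-1)(d/n)^4/64$ ones in expectation, while $nd$ entries are missing. A method returning $\{0\}$ almost everywhere has $\mathbb E\,\mathrm{Err}\ge c^3/64-o(1)$. This contradicts asymptotic validity for $\alpha<c^3/64$.

**The case $d\le C\log n$.** Take $\beta=1/4$ and $\alpha=\beta+t/2$, where $t>0$ is a small constant depending on $C$. Let $\mathbb Q$ be the reference model, modified so that the missing entries are Bernoulli$(\beta+t)$. Its observed law is unchanged. Under $\mathbb Q$, a method as in Definition 3.1 has expected error $\beta+t-o(1)$.

Put $m=nd/2$, $\rho=d/(n-1)$ and $\bar\beta=\beta+\rho t$. Let $\mathbb P$ be the law of the Erdős–Rényi graph with edge probability $\bar\beta$. We show that the marginal $\mathbb Q_A$ is within $o(1)$ of $\mathbb P$ in total variation. Drawing $A$ from $\mathbb P$ and $M$ from $\mathbb Q(\cdot\mid A)$ then contradicts asymptotic validity.

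Let $M,M'$ be independent relabelings of $H$ with $X$ common edges, and put $\kappa=t^2/(\bar\beta(1-\bar\beta))$. Then
$$1+\chi^2(\mathbb Q_A\|\mathbb P)=\mathbb E\prod_{i<j}\big[1+\kappa(M_{ij}-\rho)(M'_{ij}-\rho)\big].$$
Apply $1+u\le e^u$ to the pairs that are not common edges. Since $\rho^2m\to0$, this gives
$$1+\chi^2\le e^{-\kappa\rho m+o(1)}\,\mathbb E(1+\kappa')^X, \tag{6}$$
where $1+\kappa'=(1+\kappa(1-\rho)^2)e^{2\kappa\rho(1-\rho)}$, so $\kappa'=\kappa+O(\rho)$.

Expand
$$\mathbb E(1+\kappa')^X=\sum_{J\subset E(H)}\kappa'^{|J|}\Pr(J\subset M').$$
Suppose $J$ spans $v$ vertices, with components of sizes $v_1,v_2,\dots$. Embedding a spanning tree of each component gives
$$\Pr(J\subset M')\le\frac{\prod_a nd^{v_a-1}}{n(n-1)\cdots(n-v+1)}\le e^{v^2/n}\prod_a(d/n)^{v_a-1}.$$
The last step uses $-\sum_{i<v}\log(1-i/n)\le ng(v/n)\le v^2/n$.

For $1\le w\le e^2$, define
$$\Psi(w)=\sum_J\kappa'^{|J|}w^{v}\prod_a(d/n)^{v_a-1}.$$
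The terms factor over components, so $\log\Psi(w)$ is at most the sum over nonempty connected $J$. Single edges contribute at most $\kappa'w^2\rho m$.

There are at most $nd^{2(v-1)}$ connected vertex sets of size $v$, as one sees by walking around a spanning tree. On each, the sum of $\kappa'^{|J|}$ is at most $(1+\kappa')^{dv/2}\le n^{v/10}$, if $t$ is small enough. Hence
$$\log\Psi(w)\le\kappa'w^2\rho m+\sum_{v\ge3}n(d^3/n)^{v-1}e^{2v}n^{v/10}=\kappa'w^2\rho m+o(1).$$

Split the expansion at $v=n^{1/3}$. Above this value, $e^{v^2/n}\le e^{2v}e^{-n^{1/3}}$. Since $\rho m=O(\log^2n)$,
$$\mathbb E(1+\kappa')^X\le(1+o(1))\Psi(1)+e^{-n^{1/3}}\Psi(e^2)\le e^{\kappa'\rho m+o(1)}.$$
Finally, $(\kappa'-\kappa)\rho m\to0$, so (6) gives $\chi^2\to0$. ∎

### S5 Proof of Theorem 3.4: sufficiency

Fix $\beta<\alpha$. For those $n$ with $d\ge\log^3n$, use Algorithm 1 with $\mathcal H=\{H_n\}$ and shortest intervals. Condition (3) gives $\theta\to0$. In the reference model, $\widehat\alpha\to\alpha$ and every observed row has a proportion $\beta+o_P(1)$ of ones. The output is thus $\{0\}$ with probability tending to one.

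For the remaining $n$, we have $s=O(d^{1-2\gamma})$. Put $h_{ij}=\mathbf 1\{A_{ij}\ne0\}-\beta$. Say that a mask $M$ of shape $H_n$ *passes* if
$$\Big|\sum_{i\in I,\,j\in J}\widetilde M_{ij}(1-M_{ij})h_{ij}\Big|\le3n\sqrt{d\log n} \tag{7}$$
for all masks $\widetilde M$ of that shape and all $I,J\subset[n]$. This involves only observed entries, and the right side is $o(nd)$. Return $\{0\}$ everywhere if $M$ passes, and $\mathbb R$ otherwise.

In the reference model, the diagonal contributes at most $n$ to (7). Hoeffding's inequality bounds the probability of not passing by $2(n!)^24^ne^{-4n\log n}\to0$.

It remains to prove validity. Put $\Delta=\alpha-\beta$. Call $M$ *deceptive* if it passes and $\sum M_{ij}h_{ij}\ge\Delta nd$. Any other mask gives $\mathrm{Err}\le\alpha$. It suffices to show that the probability that a deceptive mask exists tends to zero, uniformly over laws.

Suppose not. By Lemma S1, along a subsequence there are finite-population laws under which this probability is at least a constant $q>0$. Choose $M$ uniformly among deceptive masks, and put $M=0$ if there is none. Then $(\xi,M)$ is exchangeable. Constants below may depend on $q$, $\Delta$ and (3).

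**Step 1: many hidden entries lie in a fixed sparse relation.** Call row $i$ *heavy* if $\sum_{j\in N_i}h_{ij}\ge\Delta d/2$. Let $M^\circ$ retain only the heavy rows of $M$. When $M\neq0$, we have $\sum M^\circ_{ij}h_{ij}\ge\Delta nd/2$.

Put $n_0=\lfloor n/2\rfloor$. By exchangeability, $[n_0]$ may be treated as a uniform subset of the nodes. Exchanging one of its members changes the restricted sum below by at most $4d$, so its variance given the unlabeled data is $O(nd^2)$. Thus
$$\sum_{i,j\le n_0}M^\circ_{ij}h_{ij}=\frac14\sum_{i,j}M^\circ_{ij}h_{ij}+o_P(nd).$$

Let $(\xi',M')$ be a conditionally independent copy of $(\xi,M)$ given $\xi_1,\dots,\xi_{n_0}$. By Jensen's inequality, both masks are deceptive with probability at least $q^2$. In that case apply (7) to the second copy, with $\widetilde M=M$, $J=[n_0]$ and $I$ the heavy rows of the first copy in $[n_0]$. With probability at least $q^2-o(1)$, we obtain
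$$\sum_{i,j\le n_0}M^\circ_{ij}M'_{ij}\ge\Delta nd/9.$$
The diagonal is negligible, so symmetry gives $\mathbb E[M^\circ_{12}M'_{12}]\ge cd/n$ for a constant $c>0$.

Write $\zeta=(\xi_3,\dots,\xi_{n_0})$ and
$$F(z,z')=\mathbb P(M_{12}=1\mid\xi_1=z,\ \xi_2=z',\ \zeta).$$
Conditional independence gives $\mathbb E[M^\circ_{12}F(\xi_1,\xi_2)]\ge cd/n$. Fix a value of $\zeta$ for which this holds conditionally, and condition on it from now on.

The function $F$ is now deterministic. The points indexed by $K=[n]\setminus\{3,\dots,n_0\}$ remain i.i.d., and $(\xi,M)$ remains exchangeable over $K$. Since rows of $M$ have at most $d$ ones,
$$\mathbb E F(z,\xi_2)\le\frac{2d}n\ \text{ for every }z,\qquad \mathbb E\sum_{i,j\in K}M^\circ_{ij}F(\xi_i,\xi_j)\ge\frac{cnd}4. \tag{8}$$

Put $c_0=c/16$, and *mark* $(i,j)\in K^2$ when $F(\xi_i,\xi_j)\ge c_0$. With probability at least $c_0-o(1)$, both of the following hold:

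- (i) Every row has $O(d)$ marked entries.
- (ii) At least $c_0n$ heavy rows each have at least $c_0d$ marked missing entries.

Property (i) holds with probability $1-o(1)$ by the first part of (8), Markov's and Chernoff's inequalities, and $d\gg\log n$. If (ii) had probability below $c_0$, the second expectation in (8) would be below $4c_0nd=cnd/4$. Steps 2 and 3 concern a fixed outcome satisfying (i) and (ii).

**Step 2: each row has few candidate patterns.** Let $w_{ik}$ count the marked $(i,j)$ with $j\in N_k$, and put $r=1+\lceil1/\gamma\rceil$. We claim that
$$\sum_k(w_{ik}/d)^r=O(1)\quad\text{for every }i\in K. \tag{9}$$
By (i) and inclusion–exclusion, any $u$ of these counts sum to at most $O(d)+u^2s$. The $u$-th largest is therefore $O(d/u)$ for $u\le d^\gamma$, and these terms contribute $O(1)$ to (9).

The remaining counts are $O(d^{1-\gamma})$. Their sum is $O(d^2)$, since each column lies in $d$ of the sets $N_k$. They contribute $O(d^{1-\gamma(r-1)})=O(1)$, proving the claim.

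**Step 3: a few columns identify the candidates.** For $i\in K$, call $(i,k)$ *strong* if
$$w_{ik}\ge c_0d/4\qquad\text{and}\qquad\sum_{j\in N_k}h_{ij}\ge\Delta d/8.$$
By (9), each $i$ belongs to $O(1)$ strong pairs.

Choose $p$ with $pd\to\infty$ and $p\log n\to0$, and include each column in $S$ independently with probability $p$. Call $(i,k)$ *flagged* if
$$\#\{j\in S\cap N_k:(i,j)\text{ is marked}\}\ge c_0pd/2\qquad\text{and}\qquad\sum_{j\in S\cap N_k}h_{ij}\ge\Delta pd/4.$$

Both sampled quantities have variance at most $pd$. For each row in (ii), Chebyshev's inequality shows that $(i,i)$ is flagged with probability $1-o(1)$. A pair that is not strong is flagged with probability $O(1/(pd))$.

Markov's inequality for the $(r+1)$-th factorial moment also bounds the flagging probability of any pair by $O((w_{ik}/d)^{r+1})$. Taking a weighted geometric mean, a pair that is not strong is flagged with probability
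$$O\big((pd)^{-1/(r+1)}(w_{ik}/d)^r\big).$$
By (9), these probabilities sum to $o(n)$. Hence some $S$ with $|S|\le4pn$ flags at least $c_0n/2$ diagonal pairs and only $o(n)$ pairs that are not strong.

**Step 4: second candidates contradict passing.** Write $M_{ij}=H_{x(i),y(j)}$. The indicator that $(i,k)$ is flagged has the form $f_{x(k)}(\xi_i)$, where the functions $f_x$ are determined by the record $(j,y(j))_{j\in S}$ and the values $(\xi_j)_{j\in S}$. There are at most $(n^2+1)^{4pn}=e^{o(n)}$ records.

Fix $\varepsilon>0$ with $G(2\varepsilon)+\varepsilon<c_0/4$. As in Section S2, apply Lemma S2 to each fixed record, using the points indexed by $K\setminus S$. With probability $1-o(1)$, its conclusion holds for all records. So it does on some outcome satisfying (i) and (ii).

For that outcome, the record from Step 3 has $U\ge c_0/2-4p$, which forces $R>\varepsilon$. At least $\varepsilon n$ indices $k$ therefore have two flagged rows, and one of these rows differs from $k$. Discard the pairs that are not strong. Since each $i$ belongs to $O(1)$ strong pairs, we can select $\Omega(n)$ strong pairs $(i,k)$ with $i\ne k$, all $i$ distinct and all $k$ distinct.

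Permute the rows of $M$ so that each selected $i$ receives $N_k$, and call the result $\widetilde M$. Take $I$ to be the selected rows and $J=[n]$. Because $|N_i\cap N_k|\le s$, the sum in (7) is at least
$$\Omega(n)\,(\Delta d/8-s)=\Omega(nd).$$
Thus $M$ does not pass, a contradiction. ∎

## References

Agarwal, A., Dahleh, M., Shah, D. and Shen, D. (2023). Causal matrix completion. *COLT*.

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58.

Berrett, T. B. and Samworth, R. J. (2023). Optimal nonparametric testing of missing completely at random and its connections to compatibility. *Ann. Statist.* 51.

Bhojanapalli, S. and Jain, P. (2014). Universal matrix completion. *ICML*.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Gui, Y., Barber, R. F. and Ma, C. (2023). Conformalized matrix completion. *NeurIPS*.

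Heiman, E., Schechtman, G. and Shraibman, A. (2014). Deterministic algorithms for matrix completion. *Random Structures Algorithms* 45.

Liang, Z., Zhou, T., Sesia, M. et al. (2024). Structured conformal inference for matrix completion with applications to group recommender systems. Preprint.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

Lunde, R., Yang, M., Levina, E. and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.

Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *J. R. Stat. Soc. B* 70.

Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.

Pagh, R. and Rodler, F. F. (2004). Cuckoo hashing. *J. Algorithms* 51.

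Shao, M. and Zhang, Y. (2023). Distribution-free matrix prediction under arbitrary missing pattern. arXiv:2305.11640.
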